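# Anything Goes for Coalitional Beliefs in Multi-Product Cournot Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Firms that contemplate leaving a cartel must guess how the remaining firms will regroup. We ask what Cournot competition with substitute products implies about the guesses that keep the cartel together. We prove that every partition function game with a strictly efficient grand coalition is exactly the game of a Cournot market with four products per firm and a common fixed cost. The market has polynomial inverse demand, strategic substitutes, concave profits and unique equilibria. With linear demand, a common fixed cost and no bound on the number of products, every essential TU game arises as a $\gamma$-characteristic function. In linear multi-product markets, deciding whether some beliefs make the core non-empty is $\Pi_2^p$-complete. Finally, five single-product firms with linear demand suffice for the core to be empty under all beliefs.

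**Keywords** Partition function game, Cournot competition, Core, Coalitional beliefs, Computational complexity

## 1 Introduction

The profit of a coalition in an oligopoly depends on how its rivals are organized. An oligopoly therefore generates a game in partition function form [1], and its core is defined only once we say what deviators expect. They may expect the outsiders to stand alone, which gives the $\gamma$-core [2], to settle on a stable arrangement of their own [3, 4], or to regroup at random [5, 6]. Lekeas [7] asked which expectations make the grand coalition stable. He studied identical single-product firms with linear demand and sought thresholds on the number of rival coalitions. With a homogeneous product, for example, $s$ out of $n$ firms stay if they expect at least $2(\sqrt{n/s}-1)$ rival coalitions.

Several results suggest that sufficiently gloomy expectations always stabilize a Cournot cartel. Under various hypotheses, the $\beta$-core [8] and the $\gamma$-core [9, 10] of a homogeneous market are non-empty, as is the $\gamma$-core of an asymmetric aggregative game [11]. Mergers under asymmetric substitutability are studied in [12], and empty cores were found under price competition with vertical differentiation in [13]. Behind this work lies the following question.

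> **Basic Question:** *What does Cournot competition in substitutes imply about the worths of coalitions, and hence about the beliefs that hold a cartel together?*

For multi-product firms with a common fixed cost and polynomial inverse demand we give a complete answer: it implies the efficiency of the grand coalition and nothing else (Theorem 1). Linear demand does impose further restrictions (Proposition 1). Yet with enough products it still generates every essential TU game under $\gamma$-beliefs (Theorem 2), and the stabilizing beliefs of any one coalition with at least two members can be prescribed at will (Theorem 3). Stabilizing beliefs can fail to exist even with linear demand and one product per firm (Theorem 4). In linear multi-product markets, deciding whether they exist is $\Pi_2^p$-complete (Theorem 5).

The closest earlier result is due to Chan [14], who implements every strictly superadditive partition function by a finite normal-form game with freely designed payoffs. We do not assume superadditivity, which oligopolies often violate, and our payoffs must be the profits earned from a single concave consumer. Theorem 1 is in the spirit of the Sonnenschein–Mantel–Debreu theorem [15] and of the characterization of market games by Shapley and Shubik [16]. Its proof adapts Nash's smoothed demand game [17]. The linear constructions use the connection between independent sets and equilibria under strategic substitutes, found by Bramoullé and Kranton [18]. For the complexity of the core without externalities, see [19].

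Section 2 sets up the model. Section 3 studies which worth functions occur, Section 4 draws the consequences for beliefs, and Section 5 concludes.

## 2 The model

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of agents. A *structure* $\mathcal P$ is a partition of $N$, and $\mathcal P(i)$ is the block containing $i$. A *game* $W$ assigns a number $W(S,\mathcal P)$ to each structure $\mathcal P$ and block $S\in\mathcal P$. We write $W(N)$ for $W(N,\{N\})$ and use the maximum norm on games. A game is *strictly efficient* if
$$\sum_{S\in\mathcal P}W(S,\mathcal P)<W(N)\qquad\text{for all }\mathcal P\ne\{N\}.$$
It is *additive* if $W(S,\mathcal P)=z(S):=\sum_{i\in S}z_i$ for some $z\in\mathbb R^N$.

In a *Cournot network*, each of finitely many products belongs to one agent, and $K_S$ is the set of products of coalition $S$. The quantity vector $q$ lies in a box $Q$ in which each $q_k$ ranges from zero to a capacity, possibly infinite. A representative consumer has utility $\sum_k(a_k+c)q_k-F(q)$. Here $c$ is the unit cost, the *intercepts* $a_k$ are positive, and $F$ is a polynomial with non-negative coefficients and positive definite Hessian on $Q$. The price of product $k$ is thus $a_k+c-\partial_kF$. Each agent pays a fixed cost $\kappa\ge0$.

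With $E_S=\sum_{k\in K_S}q_k\partial_k$, the profit of $S$ is
$$\pi_S=\sum_{k\in K_S}a_kq_k-E_SF-\kappa|S|.$$
Every price is non-increasing in every quantity, which is the sense in which products are substitutes. Since $E_SF$ has non-negative coefficients, every marginal profit is also non-increasing in every quantity. So quantities are strategic substitutes.

Under $\mathcal P$, the blocks choose their quantities simultaneously. The network is *regular* if

* the Hessian of each $\pi_S$ in the quantities of $S$ is negative definite on $Q$;
* each structure has a unique Nash equilibrium $q^{\mathcal P}$, and no capacity binds there.

Its *worth function* is then the game $V(S,\mathcal P)=\pi_S(q^{\mathcal P})$. A regular network is *complete* if $\partial_k\partial_lF>0$ on $Q$ for all $k,l$, and every agent produces something in the grand coalition.

The network is *linear* if there are no capacities and $F=\frac12q^TBq$ with $B$ symmetric. Let $B^{\mathcal P}$ keep the entries of $B$ between products of the same block and be zero elsewhere. The equilibrium conditions are then the Kuhn–Tucker conditions for maximizing the strictly concave potential (cf. [20])
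$$\Phi_{\mathcal P}(q)=a\cdot q-\tfrac12q^T(B+B^{\mathcal P})q,\qquad q\ge0. \tag{1}$$
Hence linear networks are regular. The market of [7] with $0<\gamma<1$ has one product per agent, equal intercepts, $B_{kk}=1$ and $B_{kl}=\gamma$ for $k\ne l$.

A *belief system* assigns to each non-empty $S\ne N$ a structure $\mathcal P_S$ containing $S$. Its *core* consists of the vectors $z$ with $z(N)=V(N)$ and $z(S)\ge V(S,\mathcal P_S)$ for all such $S$. The system is *stabilizing* if its core is non-empty. Under *$\gamma$-beliefs*, all outsiders are singletons. Adding an additive game, such as a fixed cost, does not change which systems are stabilizing.

## 3 The worth function

**Theorem 1.** *A game is the worth function of a complete regular Cournot network if and only if it is strictly efficient. Four products per agent suffice.*

We first allow production to harm agents directly. A *damaged network* is a network together with polynomials $h_1,\dots,h_n$ that have non-negative coefficients and are convex on $Q$. Coalition $S$ receives $\pi_S-h_S$, where $h_S=\sum_{i\in S}h_i$. Let $\Gamma^{\mathcal P}$ be the vector of marginal payoffs, with entry $\partial_k(\pi_S-h_S)$ for $k\in K_S$, $S\in\mathcal P$.

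Suppose that $Q$ is bounded and that, on $Q$, each $\pi_S$ has negative definite Hessian in its own quantities and each $\Gamma^{\mathcal P}$ has a Jacobian with negative definite symmetric part. By Rosen's theorem [21], each structure then has exactly one equilibrium. If no capacity binds at these equilibria, we call the damaged network *well behaved*. We write $V^h$ for its worth function.

The first lemma replaces a damage by a small fall in the price of a lucrative product.

**Lemma 1.** *Take a well behaved damaged network with $\kappa=0$, and let $\varepsilon>0$. There is a complete regular network, with one more product per agent and fixed cost above $1/\varepsilon$, whose worth function is within $\varepsilon$ of $V^h$. If the coefficients depend continuously on a parameter in a compact set, with $Q$ fixed and degrees bounded, the new worth function can be made continuous in that parameter.*

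**Proof:** We choose a large integer $m$ and then a large number $M$. Give agent $i$ a new product with quantity $r_i\in[0,1+1/m]$ and intercept $2M$. Set $\kappa=M$ and
$$\tilde F=F+\sum_i\Big(\frac M2r_i^2+\frac{r_i^m}{m}h_i(q)\Big)+\frac1M\Big(\sum_kq_k+\sum_ir_i\Big)^2.$$
The new profits are
$$\tilde\pi_S=\pi_S-\sum_{i\in S}\big(M(r_i-1)^2+r_i^mh_i\big)-\frac1m\sum_{j\in N}r_j^mE_Sh_j-\frac{R_S}M, \tag{2}$$
where $R_S$ is a fixed quadratic polynomial. Since $r_j^m<3$, the third term and its first two derivatives in $q$ are $O(1/m)$.

We use the following fact about symmetric block matrices. If the $qq$-block is uniformly negative definite, the mixed block is bounded as $M\to\infty$, and the $rr$-block is at most $-MI+O(1)$, then the matrix is negative definite for large $M$. Because the $h_i$ are convex, this applies for large $m$ to the Hessian of $-\tilde F$ and to the Hessian of $\tilde\pi_S$ in its own quantities. In particular, equilibria exist.

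The marginal profit in $r_i$ is $-2M(r_i-1)+O(1)$. So every equilibrium satisfies $|r_i-1|\le C/M$ for all $i$, where $C$ depends on $m$ but not on $M$. On this convex region, the marginal profits in $q$ differ from $\Gamma^{\mathcal P}$ by $O(1/m)+o(1)$, where $o(1)$ refers to $M\to\infty$. The same holds for their $q$-derivatives. The matrix fact now applies to the symmetric part of the full Jacobian on the region. Hence the equilibrium $(\tilde q,\tilde r)$ is unique.

Let $q$ be the equilibrium of the damaged network, and let $\mu>0$ be a modulus of strong monotonicity of $-\Gamma^{\mathcal P}$. Adding the first-order inequalities of the two equilibria gives
$$\mu|\tilde q-q|^2\le\big(O(1/m)+o(1)\big)|\tilde q-q|.$$
Thus $\tilde q$ is arbitrarily close to $q$, and no capacity binds. Since $M(\tilde r_i-1)^2\le C^2/M$, equation (2) shows that the worths are arbitrarily close to $V^h$. The network is complete because $\tilde r_i>0$ and all second derivatives of $\tilde F$ are at least $2/M$.

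On a compact family the estimates are uniform, so one pair $(m,M)$ serves throughout. The equilibrium is unique and has a closed graph in a compact box, so it is continuous in the parameter. $\square$

The second lemma lets demand respond to signals. For polynomials in $s=(s_1,\dots,s_n)$, write $E_C=\sum_{j\in C}s_j\partial_j$.

**Lemma 2.** *Let $s^1,\dots,s^d\in(0,\infty)^n$ be distinct, and let $C_l,D_l\subseteq N$. For every $b\in\mathbb R^d$ there are polynomials $f,g$ with non-negative coefficients such that*
$$(f+E_{C_l}f)(s^l)-(g+E_{D_l}g)(s^l)=b_l,\qquad l=1,\dots,d.$$
*They can be chosen of bounded degree and continuous in $b$.*

**Proof:** The attainable vectors $b$ form a convex cone. If it is not $\mathbb R^d$, some $\xi\neq0$ satisfies $\xi\cdot b\ge0$ on it. Finitely many hyperplanes cannot cover $\mathbb N^n$, so there is an exponent $\alpha\in\mathbb N^n$ for which the numbers $\rho_l=(s^l)^\alpha$ are distinct. For $t\in\mathbb N$, the choices $(f,g)=(s^{t\alpha},0)$ and $(0,s^{t\alpha})$ give
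$$\sum_l\xi_l\big(1+t\alpha(C_l)\big)\rho_l^t\ \ge\ 0\ \ge\ \sum_l\xi_l\big(1+t\alpha(D_l)\big)\rho_l^t.$$
For large $t$, both sums have the sign of the non-zero $\xi_l$ with the largest $\rho_l$. This is a contradiction.

For the last claim, fix solutions for the unit vectors and their negatives. Combine them with the positive and negative parts of the $b_l$ as weights. $\square$

**Proof of Theorem 1:** *Necessity.* The grand coalition maximizes $\pi_N$, and the maximizer is unique. If strict efficiency fails at $\mathcal P$, then $q^{\mathcal P}$ is that maximizer. Take $S\in\mathcal P$ and $k\in K_S$ with $q^{\mathcal P}_k>0$. At this point $\partial_k\pi_S=\partial_k\pi_N=0$. But completeness gives
$$\partial_k\pi_{N\setminus S}=-\sum_{l\notin K_S}q_l\,\partial_k\partial_lF<0,$$
a contradiction.

*Sufficiency.* Let $W$ be strictly efficient. For any game $V$, put $V^0(S,\mathcal P)=V(S,\mathcal P)-|S|V(N)/n$. We will construct networks with $V^0$ equal to a fixed positive multiple of $W^0$, with $V(N)$ bounded and with $\kappa$ arbitrarily large. Rescaling $(a,F,\kappa)$ and then adjusting $\kappa$ gives $W$ exactly. So we may assume $W(N)=0$ and scale $W$ freely.

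*Step 1: the worths as lossy transfers around a cycle.* Place the agents on a cycle in which edge $i$ joins $i$ to $i+1$, modulo $n$. Put $\chi_i=1$ if $\mathcal P(i)=\mathcal P(i+1)$. Otherwise put $\chi_i=0$ and call the edge *cut*. We seek $\lambda>0$ and numbers $t_i^{\mathcal P}\in[0,1]$, zero on uncut edges, such that
$$\sum_{i\in S}\big(t^{\mathcal P}_i-(1+\lambda)t^{\mathcal P}_{i-1}\big)=W(S,\mathcal P)\qquad\text{for all }S\in\mathcal P. \tag{3}$$

For $\mathcal P=\{N\}$ take $t=0$. Otherwise the cut edges divide the cycle into arcs $A_1,\dots,A_p$, indexed cyclically. If $A_l$ lies in block $S$, put $w_l=|A_l|W(S,\mathcal P)/|S|$. On the cut edge leaving $A_l$, let $t$ take the value
$$T_l=-\frac{\sum_{d=0}^{p-1}(1+\lambda)^dw_{l-d}}{(1+\lambda)^p-1}.$$
Then $T_l-(1+\lambda)T_{l-1}=w_l$, which gives (3).

Strict efficiency says that $\sum_lw_l<0$. So for small $\lambda$, all the $T_l$ are positive in every structure. Fix such a $\lambda$, and scale $W$ down until they are all below $1$. They are linear in $W$. They therefore remain in $[0,1]$ when $W$ is replaced by any $W'$ in a small closed ball $\mathcal B$ around $W$, taken within the space $\{W'(N)=0\}$. Let $\varepsilon$ be the radius of $\mathcal B$. From now on $t^{\mathcal P}_i$ is computed from $W'\in\mathcal B$.

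*Step 2: a damaged network.* Agent $i$ owns three products, with quantities $s_i,x_i,y_{i-1}\in[0,2]$. The intercept of $s_i$ is $2\sigma$, and the other intercepts are $1$. Let $\varphi(u)=u^L/L$, where $L$ is a large integer and $\sigma>0$ is then chosen small. Put $\kappa=0$ and
$$F=\sum_i\Big[\frac\sigma2s_i^2+\sigma^2\Big(\frac{x_i^2+y_i^2}2+x_if_i(s)+y_ig_i(s)\Big)\Big],$$
$$h_j=\varphi(x_j+y_j)+\varphi(x_{j-1}+y_{j-1})+\lambda x_{j-1}+\sigma2^{-j}\sum_is_i.$$
The idea is that on edge $i$ the two neighbors play a demand game over a market of size one. They are almost indifferent between its equilibria at the margin, so the small terms $f_i,g_i$ determine the split. The quantities $s$ tell these terms which structure has formed.

Define
$$s_i^{\mathcal P}=1-\sum_{j\in\mathcal P(i)}2^{-j-1}.$$
These vectors are positive, and different structures give different vectors. By Lemma 2, choose $f_i,g_i$, continuously in $W'$, such that
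$$(f_i+E_{\mathcal P(i)}f_i)(s^{\mathcal P})-(g_i+E_{\mathcal P(i+1)}g_i)(s^{\mathcal P})=2-4t_i^{\mathcal P}\qquad\text{for all }\mathcal P. \tag{4}$$
They do not depend on $L$ or $\sigma$. The marginal payoffs under $\mathcal P$ are
$$\begin{aligned}
\Gamma_{s_i}&=2\sigma(s_i^{\mathcal P}-s_i)+O(\sigma^2),\\
\Gamma_{x_i}&=1-(1+\chi_i)(x_i+y_i)^{L-1}-\chi_i\lambda-\sigma^2\big(2x_i+f_i+E_{\mathcal P(i)}f_i\big),\\
\Gamma_{y_i}&=1-(1+\chi_i)(x_i+y_i)^{L-1}-\sigma^2\big(2y_i+g_i+E_{\mathcal P(i+1)}g_i\big).
\end{aligned}$$

Consider the Hessian of $-F$, the Hessian of each $\pi_S$ in its own quantities, and the symmetric part of the Jacobian of each $\Gamma^{\mathcal P}$. In all of them the $s$-block is at most $-\sigma I+O(\sigma^2)$, the $(x,y)$-block is at most $-\sigma^2I$, and the mixed block is $O(\sigma^2)$. The Schur complement of the $s$-block is therefore at most $-\sigma^2I+O(\sigma^3)$. So all these matrices are negative definite for small $\sigma$, and equilibria are unique.

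*Step 3: the equilibria.* Fix $L$ and let $\sigma\to0$. All limits below are uniform in $W'\in\mathcal B$. The formula for $\Gamma_{s_i}$ gives $s\to s^{\mathcal P}$. Also,
$$x_i+y_i\to(1+\chi_i)^{-1/(L-1)}.$$
Indeed, a sum that exceeds this value by a fixed amount makes both marginal payoffs negative, forcing $x_i=y_i=0$. A sum that falls short by a fixed amount makes $\Gamma_{y_i}$ positive, forcing $y_i=2$. Both are impossible.

It follows that no capacity binds, so the damaged network is well behaved. Every marginal payoff is at most zero, with equality where the quantity is positive.

On an uncut edge, $\Gamma_{x_i}-\Gamma_{y_i}\to-\lambda$, so $x_i=0$ and $y_i=1+O(1/L)+o(1)$. On a cut edge, $x_i+y_i\to1$, and (4) gives
$$\Gamma_{x_i}-\Gamma_{y_i}=-4\sigma^2\big(x_i-t_i^{\mathcal P}+o(1)\big).$$
If $x_i$ exceeded $t_i^{\mathcal P}$ by a fixed amount, we would have $x_i>0$ and $\Gamma_{x_i}<0$. If it fell short by a fixed amount, we would have $y_i>0$ and $\Gamma_{y_i}<0$. Hence $x_i\to t_i^{\mathcal P}$.

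In the limit each $\varphi$-term is at most $1/L$. So agent $i$ receives
$$1+t^{\mathcal P}_i-(1+\lambda)t^{\mathcal P}_{i-1}+O(1/L)+o(1).$$
By (3), $V^h(S,\mathcal P)=|S|+W'(S,\mathcal P)+O(1/L)+o(1)$.

*Step 4: removing the error.* Take $L$ large and $\sigma$ small, and apply Lemma 1. For each $W'\in\mathcal B$ we obtain a complete regular network with four products per agent and arbitrarily large fixed cost. Its worth function $V_{W'}$ is continuous in $W'$, has $V_{W'}(N)$ close to $n$, and satisfies $\|V^0_{W'}-W'\|\le\varepsilon$. The continuous map
$$W'\mapsto W+W'-V^0_{W'}$$
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $V^0_{W'}=W$. $\square$

> **Answer 1:** *With four products per agent, polynomial inverse demand and a common fixed cost, every strictly efficient game occurs. A statement about worth functions holds for all complete regular Cournot networks only if it holds for all strictly efficient games.*

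Asymmetry between agents is not the cause. If $W$ is symmetric, take the disjoint union of the $n!$ relabelings of its network, each scaled by $1/n!$. This is a regular network with more products, interchangeable agents and worth function $W$.

Linear demand cannot reach every strictly efficient game.

**Proposition 1.** *In a linear network, if $T\in\mathcal P\neq\{N\}$, then*
$$V(T,\{T,N\setminus T\})+\sum_{C\in\mathcal P,\,C\ne T}V(C,\mathcal P)\le V(N).$$

**Proof:** Put $S=N\setminus T$. Let $(x,y)$ and $(x',y')$ be the equilibria of $\mathcal P$ and $\{S,T\}$, with the quantities of $S$ listed first. Put $u=x-x'$ and $w=y-y'$. Since $x'$ is the best reply of $S$ to $y'$, and $y$ is the best reply of $T$ to $x$,
$$\pi_S(x,y)-\pi_S(x',y)\le-u^TB_{SS}u-u^TB_{ST}w,$$
$$\pi_T(x',y')-\pi_T(x',y)\le-w^TB_{TT}w-u^TB_{ST}w.$$
The right sides sum to at most zero because $B$ is positive definite. Finally, $\pi_N(x',y)\le V(N)$. $\square$

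A great deal of freedom nevertheless remains. A TU game $v$ is *essential* if $\sum_iv(\{i\})<v(N)$.

**Theorem 2.** *Allow any finite number of products.*

*(i) For every essential TU game $v$, there is a linear network in which $V(N)=v(N)$ and every other coalition $S$ is worth $v(S)$ under $\gamma$-beliefs.*

*(ii) Let $W$ be any game, and let $\mathcal S$ be a family of pairwise intersecting coalitions other than $N$. There is a linear network with $V(N)=W(N)$, with $V(S,\cdot)=W(S,\cdot)$ for $S\in\mathcal S$, and with $V(S,\cdot)<W(S,\cdot)$ for all other $S\ne N$.*

Let $\mathcal L$ be the set of worth functions of linear networks. Disjoint unions and rescaling show that $\mathcal L$ is a convex cone. Isolated products and the fixed cost show that it contains all additive games.

In a linear network with linear damages $h_j=\sum_k\tau_{jk}q_k$, the equilibrium maximizes a potential $\Phi^h_{\mathcal P}$. This is (1) with $a_k$ reduced by $\sum_{j\in S}\tau_{jk}$, where $S$ is the block that owns $k$.

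**Lemma 3.** *Up to additive games, the worth function of a linear network with linear damages is a limit of worth functions of linear networks. These have one extra product for each agent $j$ with $h_j\neq0$.*

**Proof:** Give each such $j$ a product with quantity $r_j=1+\rho_j$ and intercept $2M$. Add $\frac M2r_j^2+r_jh_j$ to $F$, and raise each $a_k$ by $\sum_j\tau_{jk}$. The new matrix is non-negative, and it is positive definite for large $M$. Put $\rho_j=0$ for the other agents. Up to additive constants, the new profits are
$$\pi_S-h_S-\sum_{i\in S}(M\rho_i^2+\rho_ih_i)-\sum_j\rho_jE_Sh_j.$$
Up to a constant, the new potential is $\Phi^h_{\mathcal P}(q)-M|\rho|^2-\rho^TAq$. Here $A_{jk}=2\tau_{jk}$ if $k\in K_{\mathcal P(j)}$, and $A_{jk}=\tau_{jk}$ otherwise.

Unconstrained maximization over $\rho$ gives $\rho=-Aq/(2M)$ and leaves $\Phi^h_{\mathcal P}(q)+|Aq|^2/(4M)$. By strong concavity, the maximizer in $q$ moves by $O(1/M)$. Hence $\rho=O(1/M)$, the constraints $r_j\ge0$ are slack, and the profits differ from $V^h$ by $O(1/M)$. $\square$

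The constants in this proof, including the threshold for $M$, are bounded by a polynomial in the numbers of agents and products, the largest coefficient, and $1/\lambda_{\min}(B)$.

**Lemma 4.** *The closure of $\mathcal L$ contains the following games.*

*(a) Penalties. Let $i\ne j$, and let $\mathcal F$ be a set of structures that all separate $i$ from $j$. The game equals $-1$ if $j\in S$ and $\mathcal P\in\mathcal F$, and $0$ otherwise.*

*(b) Switches. Let $i\in N$, and let $u\in\mathbb Z^N$ satisfy $u(C)\neq0$ for all $C\ni i$. The game equals $u(S)$ if $u(\mathcal P(i))>0$, and $0$ otherwise.*

**Proof:** By Lemma 3 we may use linear damages.

(a) Take a circuit of NOR gates whose inputs are the statements "$i'$ and $j'$ are separated" and whose output gate is true exactly on $\mathcal F$. Number its nodes $1,\dots,d$ in topological order, with the output last, and create one product per node.

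Put $b=1/(2d)$ and $B_{kk}=1$. For $k\ne l$, put $B_{kl}=b$ if a wire joins $k$ and $l$, and $B_{kl}=0$ otherwise. Then $\lambda_{\min}(B)\ge\frac12$. Let $a_k=\theta(b/2)^k$ with $\theta>0$. An input $k$ for the pair $(i',j')$ belongs to $i'$ and damages $j'$ by $a_kq_k$. The gates belong to $i$, and the output damages $j$ by $2q_d/a_d$.

We claim that the equilibrium is $q_k=a_k/2$ at true nodes and $q_k=0$ at false nodes.

* A true node has no true neighbor, and its victim, if it has one, lies outside its owner's block. Its marginal payoff is $a_k-2q_k=0$.
* A false input has its victim inside its owner's block. Its marginal payoff is at most $a_k-a_k=0$.
* A false gate $k$ has a true predecessor $l<k$. Its marginal payoff is at most $a_k-ba_l/2\le0$.

This proves the claim. The output costs $j$ exactly $1$ on $\mathcal F$ and nothing elsewhere. All other payoffs are $O(d\theta^2)$. Let $\theta\to0$.

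(b) Give $i$ two products, $0$ and $1$, with intercepts $2L$, with $B_{00}=B_{11}=L$ and with $B_{01}=L-\frac12$. Then $\lambda_{\min}(B)=\frac12$. Put $h_j=u_j^+q_0+u_j^-q_1$, where $u_j^\pm=\max(\pm u_j,0)$.

For the block $C=\mathcal P(i)$, the reduced intercepts are $\alpha_0=2L-u^+(C)$ and $\alpha_1=2L-u^-(C)$. They differ by the non-zero integer $u(C)$. For large $L$, the block makes only the product with the larger intercept $\alpha$, in quantity $\alpha/(2L)\le1$. Indeed, the other product then has marginal payoff $-|u(C)|+\alpha/(2L)\le0$. So agent $j$ receives
$$L\,\mathbf 1[j=i]-u_j^++u_j\mathbf 1[u(C)>0]+O(1/L).$$
The first two terms form an additive game. Let $L\to\infty$. $\square$

**Proof of Theorem 2:** For a non-empty $C\ne N$, choose $i\in C$. Put $u_i=3-2|C|$, $u_j=2$ on $C\setminus\{i\}$, and $u_j=-2$ outside $C$. Then $u(D)=1-2|D\triangle C|$ for every $D\ni i$. So the corresponding switch is on exactly when $C\in\mathcal P$. It then gives $1$ to $C$ and $-2$ to each outsider.

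Penalties lower any single entry $(S,\mathcal P)$ with $\mathcal P\ne\{N\}$. Hence the closure of $\mathcal L$ contains every game $U$ for which there are $z\in\mathbb R^N$ and weights $t_C\ge0$ with $z(N)=U(N)$ and
$$U(S,\mathcal P)<z(S)+t_S-2|S|\sum_{C\in\mathcal P,\,C\ne S}t_C\qquad\text{for all }S\in\mathcal P\ne\{N\}. \tag{5}$$
These games form an open set. In finite dimension a convex set has the same interior as its closure, so they belong to $\mathcal L$ itself.

For (i), choose $z$ with $z(N)=v(N)$ and $z_i>v(\{i\})$ for all $i$. Let $t_C$ be zero for singletons and large otherwise. The sum in (5) vanishes whenever the outsiders are singletons, so those entries may be set equal to $v(S)$. Make all remaining entries low enough to satisfy (5).

For (ii), take any $z$ with $z(N)=W(N)$, and let $t_C$ be large on $\mathcal S$ and zero elsewhere. A structure contains at most one member of $\mathcal S$, so the sum in (5) vanishes for $S\in\mathcal S$. Set those entries equal to $W$, and make the remaining entries low enough. $\square$

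> **Answer 2:** *With enough products and a common fixed cost, linear Cournot competition in substitutes generates every essential TU game under $\gamma$-beliefs.*

## 4 The core

When the cartel splits its profit equally, as in [7], coalition $S$ gains by leaving under belief $\mathcal P$ if
$$V(S,\mathcal P)/|S|>V(N)/n. \tag{6}$$
The next theorem determines all possible patterns of such deviations. Its second part allows arbitrary divisions of the profit.

**Theorem 3.** *(i) Let $\mathcal D$ be a set of pairs $(S,\mathcal P)$ with $S\in\mathcal P\ne\{N\}$. There is a regular network in which (6) holds exactly on $\mathcal D$ if and only if every structure has a block $S$ with $(S,\mathcal P)\notin\mathcal D$. If the coalitions occurring in $\mathcal D$ pairwise intersect, a linear multi-product network suffices.*

*(ii) Let $2\le|S|<n$, and let $\mathcal F$ be any set of structures containing $S$. There is a linear multi-product network in which a belief system is stabilizing if and only if $\mathcal P_S\in\mathcal F$.*

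**Proof:** (i) If (6) held for all blocks of a structure, their total profit would exceed the maximum $V(N)$. Conversely, put $W(N)=0$, $W=1$ on $\mathcal D$, and $W=-n$ elsewhere. This game is strictly efficient, so Theorem 1 applies. For the linear case use Theorem 2(ii).

(ii) The coalitions $S$ and $N\setminus\{i\}$, $i\in S$, pairwise intersect. Let $W(S,\mathcal P)$ be $-1$ on $\mathcal F$ and $1$ off $\mathcal F$, and let all other entries of $W$ be zero. Apply Theorem 2(ii). If $\mathcal P_S\in\mathcal F$, the zero vector lies in the core. Otherwise a core vector would need $z(S)\ge1$. But $z(N)=0$ and $z(N\setminus\{i\})\ge0$ force $z_i\le0$ for all $i\in S$. $\square$

> **Answer 3:** *In multi-product networks, stability need not follow a threshold on the number of rival coalitions. Even with linear demand, the cartel can be stable exactly when a given coalition expects a prime number of rivals, or exactly when it expects the outsiders to stay united.*

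Taking $n=3$ and $\mathcal F=\emptyset$ gives three multi-product agents whom no beliefs can hold together. This also happens in the single-product model of [7], once intercepts and substitution parameters may differ.

**Theorem 4.** *There is a linear network of five single-product agents, with margins $a_i-q_i-\sum_{j\ne i}\gamma_{ij}q_j$ and $0\le\gamma_{ij}=\gamma_{ji}<1$, in which no belief system is stabilizing.*

**Proof:** Start with a damaged network in which $\kappa=0$, agents $1,2,3$ own one product each, and agents $4,5$ own none. For small $\tau>0$, let
$$B=\begin{pmatrix}3&2&6\\2&3&6\\6&6&15\end{pmatrix},\qquad a=(10+\tau,\,10+\tau,\,24),\qquad h_4=\tau q_1,\qquad h_5=\tau q_2.$$
The leading minors of $B$ are $3,5,3$, so $B$ is positive definite.

The grand coalition chooses $(1,1,0)$ and earns $10$. Coalition $\{1,2,3,4\}$ chooses $(1-\frac\tau5,\,1+\frac{3\tau}{10},\,0)$ and earns $10+\tau+\frac{3}{20}\tau^2$. By symmetry, $\{1,2,3,5\}$ earns the same.

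Coalition $\{4,5\}$ receives $-\tau(q_1+q_2)$. If its outsiders stay united, they choose $(1+\frac\tau{10},\,1+\frac\tau{10},\,0)$. If they split, the equilibria at $\tau=0$ are as follows.

| Outsiders' structure | $(q_1,q_2,q_3)$ |
|---|---|
| $\{1\},\{2\},\{3\}$ | $(13,13,6)/14$ |
| $\{1,2\},\{3\}$ | $(13,13,10)/19$ |
| $\{1,3\},\{2\}$ | $(5,8,2)/7$ |
| $\{2,3\},\{1\}$ | $(8,5,2)/7$ |

In each row $q_1+q_2<2$, and by continuity this persists for small $\tau$. So $\{4,5\}$ receives at least $-2\tau-\tau^2/5$ under every belief.

Each agent belongs to exactly two of these three coalitions, so a core vector pays them $20$ in total. Yet under all beliefs their worths add up to at least $20+\tau^2/10$.

Lemma 3 replaces the damages by one product each for agents $4$ and $5$, and it preserves this strict inequality. Rescaling the units of the products makes the diagonal of the matrix equal to $1$. Positive definiteness then gives $\gamma_{ij}<1$. $\square$

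> **Answer 4:** *A linear market with one product per agent can be unstable even when every coalition expects the structure that is worst for it. Averaging worths over a random structure cannot restore stability either.*

Computational difficulty was the reason for introducing beliefs in [7]. We can now locate the difficulty of finding out whether any beliefs will do.

**Theorem 5.** *Given a linear multi-product network with rational data, deciding whether some belief system is stabilizing is $\Pi_2^p$-complete.*

**Proof:** *Membership.* A stabilizing system exists exactly when the TU game $w(S)=\min_{\mathcal P\ni S}V(S,\mathcal P)$ has a non-empty core. By linear programming duality, that core is empty exactly when there are weights $\delta_S\ge0$ with $\sum_{S\ni i}\delta_S=1$ for all $i$ and $\sum_S\delta_Sw(S)>V(N)$. We may take a vertex of the polytope of weights. It has at most $n$ non-zero entries, each of polynomial size.

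Emptiness therefore says that there exist such weights for which all choices of the structures $\mathcal P_S$ give $\sum_S\delta_SV(S,\mathcal P_S)>V(N)$. Each worth comes from the convex quadratic program (1), which can be solved exactly in polynomial time [22]. So emptiness is in $\Sigma_2^p$.

*Hardness.* Deciding whether $\forall x\,\exists y\,\psi(x,y)$ holds for a Boolean formula $\psi$ is $\Pi_2^p$-complete [23]. Take agents $1,2,3$, an agent $X_l$ for each variable $x_l$, and an agent $Y_l$ for each variable $y_l$. Given a structure, let $x_l$ be true if $X_l\in\mathcal P(1)$, and let $y_l$ be true if $Y_l\in\mathcal P(3)$. We use the following games.

* $G_1$ and $G_2$ are switches of agent $3$. Their vectors $u$ are $(2,-2,-1)$ and $(-2,2,-1)$ on agents $1,2,3$, and zero elsewhere.
* $D$ is a penalty on agent $1$. It applies when $2\in\mathcal P(1)$, $3\notin\mathcal P(1)$, and either $\psi(x,y)$ holds or some $Y_l$ lies in $\mathcal P(1)$.
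* $Z(S,\mathcal P)=-|S|(n-|S|)$. This is the sum, over ordered pairs $(i,j)$, of a penalty on $j$ whenever $i$ and $j$ are separated.

Put $W=G_1+G_2+2D$ and $\eta=n^{-2}$. Lemmas 3 and 4 give a linear network whose worth function $V$, after subtracting an additive game, is within $\eta$ of $W+\eta Z$. The construction takes polynomial time. There are $O(n^2)$ components, their circuits have polynomial size, and their matrices have $\lambda_{\min}\ge\frac12$ before Lemma 3 is applied. Hence $\theta$, $L$, $M$ and all the data need only polynomially many bits.

Suppose that the sentence is true, and let $z=(-1,-1,2,0,\dots,0)$. Every $S\ne N$ has a belief with $W(S,\mathcal P_S)\le z(S)$, as we check according to $T=S\cap\{1,2,3\}$.

* If $T$ is $\emptyset$, $\{3\}$ or $\{1,2,3\}$, then $W=0\le z(S)$.
* If $T$ is $\{1,3\}$ or $\{2,3\}$, then $W=1=z(S)$.
* If $T$ is $\{1\}$ or $\{2\}$, the belief that the outsiders unite gives $W=-2<z(S)$.
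* If $T=\{1,2\}$, then either $S$ contains some $Y_l$, or the $Y_l$ can be placed so that $\psi$ holds. In both cases $W=-2=z(S)$.

Thus $V(S,\mathcal P_S)\le z(S)-\eta$, while $V(N)\ge-\eta$. The vector with entries $z_i+V(N)/n$ lies in the core.

Suppose instead that $\psi(x,y)$ is false for some $x$ and all $y$. Let $X$ be the set of agents $X_l$ with $x_l$ true, and consider the coalitions
$$\{1,2\}\cup X,\qquad N\setminus\{2\},\qquad N\setminus(\{1\}\cup X).$$
They cover each agent exactly twice, and under all beliefs their $W$-worths are $0,1,1$. Since $\eta Z\ge-\frac14$, their $V$-worths add up to at least
$$\tfrac54-3\eta>2\eta\ge2V(N).$$
So no belief system is stabilizing. $\square$

> **Answer 5:** *For linear multi-product networks, neither the existence nor the absence of stabilizing beliefs has short, efficiently checkable certificates in general, unless the polynomial hierarchy collapses.*

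## 5 Conclusions

We determined the worth functions of complete regular Cournot networks: they are exactly the strictly efficient games. Substitutability, concavity and uniqueness of equilibrium therefore place no further restriction on which beliefs support a multi-product cartel. Much of this freedom survives under linear demand. A general stability theorem needs an additional hypothesis, such as a homogeneous product or an aggregative structure.

The constructions use products of very different sizes and a large fixed cost, so the gains from deviating may be small relative to gross profits. Theorem 2 and the linear parts of Theorem 3 may need a number of products that is at least exponential in $n$. For one product per agent we showed that stabilizing beliefs can fail to exist, but the characterization of worth functions in that case remains open.
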